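\documentclass[11pt]{article}

\usepackage{amsmath, amssymb, amsthm}
\usepackage[margin=1in]{geometry}
\usepackage[round]{natbib}
\usepackage[hidelinks]{hyperref}

\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newtheorem{assumption}{Assumption}
\newtheorem{proposition}{Proposition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}

\newcommand{\E}{\mathbb{E}}

\title{Learning in What Order to Look:\\ The Geometry of Data Collection at Every Budget}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A researcher extends a small, selected treated sample one unit at a time, without knowing when funding will end, and estimates effects by convex matching on $d$ covariates.
Can one order of treatment be nearly optimal wherever it stops?
I show that it can, in finite samples, for every initial sample and every noise level.
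First, when any covariate value in the sample's convex hull can be recruited, an explicit geometric rule keeps worst-case root mean squared error within a factor $d+3+\sqrt2$ of the best design of the same size, at all sizes.
Some order achieves a factor $20$ in every dimension.
Second, when units must come from an arbitrary finite population, some order achieves a factor $145d$, and no factor below $d+1$ can be guaranteed.
Always choosing the best next unit can be arbitrarily worse.
\end{abstract}

\section{Introduction}

Pilot studies often grow in stages.
A few units receive an intervention, more are added as resources arrive, and the final size is rarely known at the start.
A unit that has been treated cannot be exchanged for another.
In effect, the researcher chooses a priority list.

\citet{opocher} studies the first entry of that list.
In his setting, the outcome under the intervention has bounded second derivatives in the covariates, and a target is matched to a convex combination of treated units.
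He shows that Delaunay weights minimize worst-case bias and characterizes the single addition that lowers the largest bias the most.
His application repeats this step twenty times.
The theory does not compare the result with the best twenty additions, and it leaves sampling variance aside.

How much is lost by committing to one list rather than tailoring the design to its final size?
And how should the list be built?

The difficulty is that donors are complements.
A convex match must surround its target, so a nearby donor may be useless until another is treated on the opposite side.
As a result, the best designs of two consecutive sizes need not share any addition.
I show that the cost of this conflict is nevertheless bounded.
The bounds do not depend on the budget, the initial sample, the size or shape of the population, or the noise level.

My first contribution concerns the setting of \citet{opocher}, where any point of the convex hull can be recruited.
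A target on a face of the hull can only be matched to donors on that face.
I define an index that measures the local shortage of such donors and discounts it by the dimension of the face.
Treating the point of highest index keeps worst-case root mean squared error within a factor $d+3+\sqrt2$ of the optimum at every budget (Theorem~\ref{thm:index}).
For bias alone the factor is $d+3$.
A list that looks ahead achieves a factor $20$ regardless of dimension (Theorem~\ref{thm:free}).

My second contribution concerns the case a researcher with administrative data faces, where only existing units can be treated.
The population may have clusters and gaps at many scales, and the one-step rule can fail by an arbitrarily large factor with a single covariate.
I prove that every finite population has a list that is within a factor $145d$ of the optimum at every budget, and that no factor below $d+1$ is valid for all populations (Theorem~\ref{thm:roster}).
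The worst-case price of not knowing the budget is therefore of order exactly $d$.

\paragraph{Related Literature.}
This paper belongs first to the literature on choosing where to experiment.
The closest work is \citet{opocher}, which builds on \citet{rajan}, \citet{waldron}, and \citet{abadie_lhour}.
\citet{montiel} relate site selection under Lipschitz restrictions to the $k$-median problem, and \citet{abadie_zhao} select treated units for synthetic control designs.
\citet{kallus} and \citet{armstrong_kolesar} optimize weights for a given sample.
I compare one nested sequence of samples with the optimal sample of every size.

It also relates to incremental clustering and mesh refinement.
The farthest-point rule of \citet{gonzalez} is within a factor two of the best covering radius at every size; see also \citet{pronzato}.
\citet{khuller} study multiple coverage, and \citet{ruppert} gives boundary segments priority in Delaunay refinement.
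Theorem~\ref{thm:index} draws on these ideas.
The ordinary covering radius does not control the error of convex matching, and the discount by face dimension is what restores Gonzalez's packing argument.
\citet{tinarrage} obtains contraction factors for iterated Delaunay refinement, a different kind of guarantee.
\citet{mettu} and \citet{lin} construct nested solutions of metric location problems, and I borrow from the latter the use of geometrically spaced benchmark solutions.

Finally, after lifting to a paraboloid, minimizing bias in a finite population is a convex hull approximation problem.
The guarantees of \citet{clarkson}, \citet{blum}, and \citet{akss} fix one accuracy and allow more points than the optimum uses.
\citet{agarwal_harpeled} solve the planar problem exactly at a fixed accuracy, and \citet{jacobson} gives a greedy method for nested hull simplification.
I am not aware of a published guarantee that holds at all sizes, uses no extra points, and depends only on the dimension, with or without noise.

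Section~\ref{sec:problem} sets up the problem.
Sections~\ref{sec:open} and~\ref{sec:roster} treat the two forms of recruitment, and Section~\ref{sec:conclusions} concludes.
Appendix~\ref{sec:proofs} contains all proofs.

\section{Description of the Sequential Decision Problem}
\label{sec:problem}

\paragraph{Estimand.}
Units have covariates in a convex set $\mathcal X\subseteq\mathbb R^d$, $d\ge1$.
The mean outcome in the status quo, $\mu_0(x)$, is known.
The estimand is $\tau(x)=f(x)-\mu_0(x)$, where $f$ is the mean outcome under the intervention.

\begin{assumption}[Outcomes]\label{ass:outcomes}
A treated unit yields $Y_i=f(X_i)+U_i$, where
\[
f\in\mathcal F_c:=\Big\{f\in C^2(\mathcal X):\sup_x\|\nabla^2f(x)\|_{\mathrm{op}}\le c\Big\},\qquad c>0.
\]
Given the treated covariates, the $U_i$ are independent with mean zero and variance at most $\sigma^2$, where $\sigma\ge0$.
\end{assumption}

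\paragraph{Sampling.}
A \emph{design} $S$ is a finite family of treated covariate values, called \emph{donors} and counted with multiplicity.
The initial design $S_0=(X_1,\dots,X_n)$ is arbitrary, except that its convex hull $K$ has nonempty interior.

\begin{assumption}[Recruitment]\label{ass:recruit}
One of the following holds.
\begin{itemize}
\item[(a)] \emph{Open recruitment.} Any value in $K$ can be treated, any number of times. The set of targets is $\mathcal X_0=K$.
\item[(b)] \emph{Roster.} There are $N$ units with covariates in $K$, including the $n$ initial donors. Covariates may coincide, and each unit can be treated once. The set of targets $\mathcal X_0$ consists of the covariate values of all $N$ units.
\end{itemize}
\end{assumption}

\paragraph{Decision Problem.}
A \emph{match} for $x$ is a probability vector $w$ with $\sum_iw_iX_i=x$.
A match supported on donors gives the estimator $\sum_iw_iY_i-\mu_0(x)$.
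Its worst-case absolute bias is
\begin{equation}\label{eq:bias}
B(w):=\frac c2\sum_iw_i\|X_i-x\|^2=\frac c2\Big(\sum_iw_i\|X_i\|^2-\|x\|^2\Big).
\end{equation}
Taylor's theorem gives the bound and $f=\frac c2\|\cdot\|^2$ attains it \citep[Proposition~1]{opocher}.
The worst-case variance is $\sigma^2\|w\|^2$.
The minimax root mean squared error at $x$ and the \emph{risk} of a design are therefore
\[
R(x;S):=\min_w\big(B(w)^2+\sigma^2\|w\|^2\big)^{1/2},\qquad R(S):=\sup_{x\in\mathcal X_0}R(x;S),
\]
where $w$ ranges over matches for $x$ supported on $S$.
Adding donors never raises the risk.
When $\sigma=0$, Delaunay weights attain the minimum, and under open recruitment $R$ is Opocher's collection loss.

\begin{definition}[Priority lists]\label{def:list}
Let $R_b^\star$ be the smallest risk attainable by adding at most $b$ donors to $S_0$.
A priority list is a feasible sequence of additions $z_1,z_2,\dots$, and $S_b$ denotes $S_0$ together with $z_1,\dots,z_b$.
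The list is \emph{$\gamma$-minimax} if
\[
R(S_b)\le\gamma R_b^\star\qquad\text{for every budget }b.
\]
\end{definition}

The benchmark may change completely from one budget to the next, while the list may not.
The natural candidate chooses each addition to minimize the risk immediately after it.
This rule has no guarantee.

\begin{example}[Failure of the one-step rule]\label{ex:myopic}
Let $c=2$, $\sigma=0$, and let the roster be $\{-1,-\eta,0,\eta,1\}$ with $\pm1$ treated and $\eta>0$ small.
The unique best first addition is $0$, with risk $\eta(1-\eta)$.
No second addition lowers this risk.
Treating $\pm\eta$ instead gives risk $\eta^2$, so the ratio at $b=2$ is unbounded as $\eta\to0$.
Under open recruitment the rule can be uninformative: if $S_0=(0,1,2)$, every addition is optimal for one step, including a repeat of an existing donor.
\end{example}

\section{Minimax Lists under Open Recruitment}
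\label{sec:open}

This section maintains Assumptions~\ref{ass:outcomes} and~\ref{ass:recruit}(a).
Let $F(x)$ be the smallest face of the polytope $K$ that contains $x$.
The point $x$ lies in the relative interior of $F(x)$, and $F(x)=K$ for interior points.
Risk is governed by the number of nearby donors on this face.

\begin{proposition}[Risk and coverage along faces]\label{prop:cover}
Let $r>0$ and $\beta=cr^2/2$.
\begin{itemize}
\item[(i)] If every $x\in K$ has at least $k\ge1$ donors on $F(x)$ at distance at most $r$, then $R(S)^2\le\beta^2+\sigma^2/k$.
\item[(ii)] If $x$ has exactly $q$ donors on $F(x)$ at distance less than $r$, then $R(x;S)\ge(\beta^{-2}+\nu^{-2})^{-1/2}$ for every $\nu>0$ with $q\nu^2\le\sigma^2$.
\end{itemize}
\end{proposition}

Coverage is asymmetric.
A donor on an edge serves every face containing that edge, while a donor just off the edge does nothing for it.
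The next rule therefore favors low-dimensional faces.

\begin{definition}[Face Index Plan]\label{def:index}
Let $\rho_k(x;S)$ be the distance from $x$ to its $k$th nearest donor on $F(x)$, with $\rho_k=\infty$ if there are fewer than $k$.
Let $\alpha>0$ satisfy $\alpha^2=\sqrt2\,(d+3)$, and define
\begin{equation}\label{eq:index}
I(x;S):=\min_{k\ge1}\ \max\left\{\frac c2\cdot\frac{\rho_k(x;S)^2}{\dim F(x)+3},\ \frac{\sigma}{\alpha\sqrt k}\right\}.
\end{equation}
The Face Index Plan takes $z_{b+1}$ to be a maximizer of $I(\cdot;S_b)$ over $K$.
Among maximizers, it takes one whose face has the lowest dimension.
\end{definition}

\begin{theorem}[An explicit list]\label{thm:index}
The Face Index Plan is well defined.
With $I_b:=\max_xI(x;S_b)$, it satisfies, for every $b\ge0$,
\begin{equation}\label{eq:sandwich}
\frac{I_b}{\sqrt{1+2/\alpha^2}}\ \le\ R_b^\star\ \le\ R(S_b)\ \le\ \sqrt{(d+3)^2+\alpha^2}\;I_b.
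\end{equation}
Hence it is $(d+3+\sqrt2)$-minimax.
If $\sigma=0$, then $I_b\le R_b^\star\le R(S_b)\le(d+3)I_b$.
\end{theorem}

\paragraph{Proof Sketch.}
By the discount and Pythagoras' theorem, each selected point is far from the boundary of its face.
It is therefore the center of a ball inside that face with few earlier donors, and balls on different faces are disjoint.
The first $b+1$ selections produce more balls than $b$ additions can fill.
Every competing design has large risk at one of their centers.

\medskip
The left side of \eqref{eq:sandwich} is computed along the way, so the researcher always has a bound on what any other use of the same budget could have achieved.
The plan depends on $c$ and $\sigma$ only through $\sigma/c$.
When $d=2$ and $\sigma=0$, it can be read off the Delaunay triangulation.
Score each circumcenter in the interior of $K$ by its squared circumradius over $5$.
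Score each boundary edge's midpoint by the edge's squared half-length over $4$.
Then treat the point with the highest score.

\begin{example}[Three initial donors]
Let $c=2$, $\sigma=0$, and let $S_0$ be the vertices of an equilateral triangle of side one.
The center scores $1/15$ and each midpoint scores $1/16$, so the plan treats the center and then the midpoints.
At $b=3$ its risk is $1/4$, and it certifies $R_3^\star\ge1/16$.
Treating the three midpoints gives risk $1/12$, which the plan reaches at $b=4$.
\end{example}

The benchmark $R_b^\star$ uses convex matching and ignores past outcomes.
Both restrictions can be lifted once a fixed share of the selections is interior, a condition the researcher observes.
Let $\underline R_b$ be the infimum of
\[
\sup_{x\in K}\ \sup_{f\in\mathcal F_c}\big(\E_f[(\hat\tau(x)-\tau(x))^2]\big)^{1/2}
\]
under independent $N(0,\sigma^2)$ errors.
The infimum is over all estimators and all plans with $b$ additions, including randomized plans that react to outcomes.

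\begin{proposition}[Unrestricted benchmark]\label{prop:all}
Suppose $b^\circ\ge1$ of the first $b$ selections of the Face Index Plan lie in the interior of $K$. Then
\[
R(S_b)\le7\,\lceil2b/b^\circ\rceil^2\,(d+4)\,\underline R_b.
\]
Moreover, $b^\circ/b\to1$ as $b\to\infty$.
\end{proposition}

The Face Index Plan uses only the current design.
Consulting the optimal designs for larger budgets removes the dependence on dimension.

\begin{theorem}[A dimension-free list]\label{thm:free}
For every $d$, $c$, $\sigma$, and $S_0$, there is a $20$-minimax list.
\end{theorem}

\section{Minimax Lists in a Finite Population}
\label{sec:roster}

On a roster, the point selected by a geometric rule need not exist.
Proposition~\ref{prop:cover}(i) also has no direct counterpart.
A unit at the edge of a gap may have many close donors, all on one side, and still need a donor from across the gap.
The next theorem holds however the gaps are arranged.

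\begin{theorem}[The price of an unknown budget]\label{thm:roster}
Suppose Assumptions~\ref{ass:outcomes} and~\ref{ass:recruit}(b) hold.
\begin{itemize}
\item[(i)] For every roster, initial design, $c$, and $\sigma$, there is a $145d$-minimax list.
\item[(ii)] For every $d$ and every $\gamma<d+1$, there is a roster of $2d+3$ units that has no $\gamma$-minimax list when $\sigma=0$.
\end{itemize}
\end{theorem}

Together with Theorem~\ref{thm:free}, part (ii) shows that the unavoidable dependence on $d$ comes from having to use existing units.
In part (i), the factor $d$ enters only through bias.
The matches constructed there have standard deviation at most $6R_b^\star$.

\paragraph{Proof Sketch.}
Take optimal designs for risk thresholds that fall by a factor of three, and regard each of their additions as a \emph{slot}.
A unit can stand in for a slot if it has weight at least $1/(3d)$ in a low-bias match for that slot.
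A unit joins the list only if it can take one free slot in the current design and one in every finer design.
The list then never exceeds any of their budgets.

The main step shows that such a unit exists as long as the risk is high.
Passing from each design to the next through the heaviest Delaunay vertex would lose a factor $d+1$ at every level.
Instead, I keep all heavy vertices, which carry two thirds of the weight, and match the remaining weight again from the start.
This costs a constant factor per level, which the falling thresholds absorb.
The factor $d$ is paid once, when slots are replaced by the units that hold them.

\medskip
Given the fixed-budget designs and their weights, the construction only solves linear programs.
It does not use their optimality.
If they are within a factor $\gamma$ of optimal, the list is $145d\gamma$-minimax.

\section{Conclusions}
\label{sec:conclusions}

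A researcher who uses convex matching can fix the order of treatment before knowing the budget and lose only a bounded factor in worst-case root mean squared error.
The factor is an absolute constant under open recruitment and of order $d$ in a finite population.

Three limitations remain.
The numerical constants are not claimed to be sharp.
Theorems~\ref{thm:free} and~\ref{thm:roster} take fixed-budget designs as inputs and do not give an efficient way to find them.
With noise, all three lists depend on $\sigma/c$.
Whether the one-step rule with a suitable treatment of ties has a bounded ratio under open recruitment is also left open.

\appendix
\section{Proofs}
\label{sec:proofs}

Under open recruitment, $R$ is lower semicontinuous in the positions of the donors.
Indeed, if the positions converge, any limit point of matches for $x$ is a match for $x$ in the limiting design.
Since $K$ is compact, $R_b^\star$ is attained.
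It is positive because some target is not a donor.

\begin{proof}[Proof of Proposition~\ref{prop:cover}]
(i) Fix $x\in K$, and let $\mathcal W$ be the set of probability vectors on the donors with all entries at most $1/k$.
For $a\in\mathbb R^d$, let $y$ be the point of $K$ nearest to $a$.
Because $y$ is in the relative interior of $F(y)$, the vector $a-y$ is orthogonal to $F(y)$.
Let $w\in\mathcal W$ be uniform on $k$ donors of $F(y)$ within distance $r$ of $y$. Then
\[
\sum_iw_i\|X_i-a\|^2\le r^2+\|y-a\|^2\le r^2+\|x-a\|^2 .
\]
Expanding the squares around $x$ gives
\[
\sup_{a\in\mathbb R^d}\ \min_{w\in\mathcal W}\Big\{\sum_iw_i\|X_i-x\|^2-2(a-x)^\top\Big(\sum_iw_iX_i-x\Big)\Big\}\le r^2 .
\]
By linear programming duality, some $w\in\mathcal W$ has $\sum_iw_iX_i=x$ and $\sum_iw_i\|X_i-x\|^2\le r^2$.
This match has $B(w)\le\beta$ and $\|w\|^2\le1/k$.

(ii) Every match for $x$ is supported on $F(x)$.
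Let $p$ be its weight on the $q$ nearby donors.
Then $B(w)\ge(1-p)\beta$.
By Cauchy--Schwarz, $p^2\le q\|w\|^2$, so $\sigma^2\|w\|^2\ge p^2\nu^2$.
The minimum of $(1-p)^2\beta^2+p^2\nu^2$ over $p$ is $(\beta^{-2}+\nu^{-2})^{-1}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:index}]
For a face $F$ and $x\in F$, define $I_F(x)$ by \eqref{eq:index} with $F$ in place of $F(x)$.
Every face contains an initial donor, so $I_F$ is finite and continuous on $F$.
Also $I_F\le I(\cdot;S)$ on $F$, with equality on its relative interior.
Hence $I(\cdot;S)$ attains its maximum, which is positive.
Adding donors cannot raise the index, so $I_b$ is nonincreasing in $b$.

Fix $b$, write $I=I_b$, and define $r$ by $cr^2/2=I$.

\emph{Step 1: upper bound.}
Let $\bar k$ be the least positive integer with $\sigma/(\alpha\sqrt{\bar k})\le I$.
Since $I(x;S_b)\le I$ and $\rho_k$ is nondecreasing in $k$,
\begin{equation}\label{eq:covered}
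\rho_{\bar k}(x;S_b)^2\le(d+3)r^2\qquad\text{for all }x\in K.
\end{equation}
Proposition~\ref{prop:cover}(i) gives $R(S_b)^2\le(d+3)^2I^2+\sigma^2/\bar k$.
The last term is at most $\alpha^2I^2$, and it vanishes if $\sigma=0$.

\emph{Step 2: selections are far from the boundaries of their faces.}
For $1\le t\le b+1$, put $F_t=F(z_t)$ and
\[
D_t:=\{y\in F_t:\|y-z_t\|<r\}.
\]
I claim that $D_t$ is a full open ball of the affine hull of $F_t$, contained in the relative interior of $F_t$.
This is clear if $F_t$ is a vertex.
Otherwise let $e=\dim F_t\ge1$ and $J=I(z_t;S_{t-1})\ge I$.
Let $y$ be the point of the relative boundary of $F_t$ nearest to $z_t$, and let $G$ be a facet of $F_t$ containing $y$.
Within the affine hull of $F_t$, the ball centered at $z_t$ through $y$ lies in $F_t$ and touches $G$ at $y$.
Thus $z_t-y$ is orthogonal to $G$.

Since $\dim F(y)\le e-1$, the rule for ties gives $I(y;S_{t-1})<J$.
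So there is an integer $h$ with
\[
\frac{\sigma}{\alpha\sqrt h}<J,\qquad\frac c2\rho_h(y;S_{t-1})^2<(e+2)J.
\]
The first inequality and $I(z_t;S_{t-1})=J$ imply $\frac c2\rho_h(z_t;S_{t-1})^2\ge(e+3)J$.
The $h$ donors nearest to $y$ on $F(y)$ lie in $G$, so
\[
\rho_h(z_t;S_{t-1})^2\le\|z_t-y\|^2+\rho_h(y;S_{t-1})^2 .
\]
Therefore $\frac c2\|z_t-y\|^2>J\ge I$, which proves the claim.

\emph{Step 3: the balls overlap little.}
Let $k$ be the least positive integer with $\sigma/(\alpha\sqrt k)<I$. Then
\begin{equation}\label{eq:k}
(k-1)\alpha^2I^2\le\sigma^2 .
\end{equation}
Because $I(z_t;S_{t-1})\ge I$, we have $\rho_k(z_t;S_{t-1})^2\ge(\dim F_t+3)r^2$.
If $\dim F_t\ge1$, this gives $\rho_k\ge2r$.
If $F_t$ is a vertex, it gives $\rho_k=\infty$.
In both cases, at most $k-1$ donors of $S_{t-1}$ lie on $F_t$ at distance less than $2r$ from $z_t$.

It follows that each $D_t$ contains at most $k-1$ initial donors.
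It also follows that each point lies in at most $k$ of the sets $D_t$.
To see this, note that by Step~2 all sets containing a given point belong to the same face, since relative interiors of distinct faces are disjoint.
Their centers are at distance less than $2r$ from the one selected last, so at most $k-1$ of them precede it.

\emph{Step 4: lower bound.}
Take any $b$ or fewer additions to $S_0$.
They fall in the sets $D_1,\dots,D_{b+1}$ at most $bk$ times in total.
Some $D_t$ thus contains at most $k-1$ additions, and so $q\le2(k-1)$ donors in all.
By \eqref{eq:k}, Proposition~\ref{prop:cover}(ii) applies at $z_t$ with $\beta=I$ and $\nu=\alpha I/\sqrt2$.
This gives the left side of \eqref{eq:sandwich}.
If $\sigma=0$, then $k=1$ and $q=0$, and letting $\nu\to\infty$ gives $R_b^\star\ge I$.

Finally, $\alpha^2=\sqrt2(d+3)$ gives $\big((d+3)^2+\alpha^2\big)(1+2/\alpha^2)=(d+3+\sqrt2)^2$.
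\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:all}]
Keep the notation of the previous proof, and let $M=\lceil2b/b^\circ\rceil\ge2$.
For each of the $b^\circ$ interior selections, $D_t$ is a $d$-dimensional ball and contains $M$ disjoint open balls of radius $r/M$.
This gives at least $2b$ small balls, and each point lies in at most $k$ of them.

Fix a plan and an estimator with worst-case root mean squared error $R'$.
Under $f=0$, some small ball receives at most $k/2$ additions in expectation.
Call its center $x$.
Let $A$ be the event that this ball contains at most $2(k-1)$ donors, initial ones included.
By Markov's inequality, $P_0(A)\ge1/2$.

Define
\[
g(y)=a\big(1-M^2\|y-x\|^2/r^2\big)_+^3,\qquad a=\frac{cr^2}{6M^2}=\frac I{3M^2}.
\]
With $u=M^2\|y-x\|^2/r^2\le1$, the Hessian of $g$ has eigenvalues $c(1-u)(5u-1)$ and $-c(1-u)^2$.
Hence $\pm g\in\mathcal F_c$.

The rest is a change of measure in the style of \citet{brown_low}.
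Suppose $\sigma>0$.
On $A$, \eqref{eq:k} gives $V:=\sum_ig(X_i)^2/\sigma^2\le2a^2/(\alpha I)^2<0.01$.
The likelihood ratios $L_\pm=dP_{\pm g}/dP_0$ have mean one under $P_0$ and satisfy $L_+L_-=e^{-V}$, also for adaptive plans.
Thus $\E_0[1_A/L_\pm]\le e^{0.01}$.
Writing $\hat f=\hat\tau(x)+\mu_0(x)$, Cauchy--Schwarz gives
\[
\E_0\big[|\hat f\mp a|\,1_A\big]\le\big(\E_{\pm g}[(\hat f\mp a)^2]\big)^{1/2}\big(\E_0[1_A/L_\pm]\big)^{1/2}\le e^{0.005}R' .
\]
If $\sigma=0$, then $k=1$ and the three laws agree on $A$, so the outer inequality still holds.
Adding the two inequalities yields $2aP_0(A)\le2e^{0.005}R'$, so $R'\ge I/(7M^2)$.
By \eqref{eq:sandwich}, $R(S_b)\le(d+4)I$, and the first claim follows.

For the second claim, let constants depend on $K$.
By Steps~2 and~3 and a volume comparison, the number of selections with $\dim F_t=e$ is $O(kr^{-e})$.
If $I_b$ stayed bounded away from zero, this would bound $b$, so $r\to0$.
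The number of boundary selections is then $O(kr^{1-d})$.
By \eqref{eq:covered} and $\bar k\ge k/2$, another volume comparison gives $kr^{-d}=O(n+b)$.
Hence $b-b^\circ=O(r(n+b))=o(b)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:free}]
It suffices to build a list that works for all budgets up to a fixed $\bar b$.
A diagonal subsequence as $\bar b\to\infty$ and lower semicontinuity then give a list for all budgets.

\emph{Step 1: benchmarks.}
Let $\ell_j=4^{-j}R_0^\star$, and let $m$ be the largest $j$ with $R_{\bar b}^\star\le\ell_j$.
For $0\le j\le m$, let $Z_j$ be a smallest family of additions with risk at most $\ell_j$.
Call its members the slots of level $j$.
Define
\[
\frac c2r_j^2=\beta_j=\frac{\sqrt5}2\ell_j,\qquad\nu_j=\sqrt5\,\ell_j,\qquad k_j=\lfloor\sigma^2/\nu_j^2\rfloor+1 .
\]
Then $r_{j+1}=r_j/2$, $k_{j+1}\ge k_j$, and $\beta_j^{-2}+\nu_j^{-2}=\ell_j^{-2}$.
Every $x$ has at least $k_j$ members of $S_0\cup Z_j$ on $F(x)$ at distance at most $r_j$.
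Otherwise Proposition~\ref{prop:cover}(ii), with a radius slightly above $r_j$, would give risk greater than $\ell_j$.

\emph{Step 2: the list.}
All slots are initially free.
A \emph{chain from level $j$} is a sequence of free slots $s_i\in Z_i$, $j\le i\le m$, with
\[
s_i\in F(s_{i-1}),\qquad\|s_i-s_{i-1}\|\le r_i\qquad(j<i\le m).
\]
Run phases $j=0,\dots,m$.
In phase $j$, while a chain from level $j$ exists, append its last point $s_m$ to the list and mark its slots as held by this entry.
Every entry made in phases $0,\dots,j$ holds its own slot of level $j$.
So the list has at most $|Z_j|$ entries when phase $j$ ends.
After phase $m$, extend the list arbitrarily.

\emph{Step 3: risk at the end of phase $j$.}
Fix $x$, set $s_{j-1}=x$, and try to choose free slots $s_j,s_{j+1},\dots$ satisfying the two conditions above, now also for $i=j$.
No chain exists, so the attempt fails at some level $i$.
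Thus the members of $S_0\cup Z_i$ on $F(s_{i-1})$ within $r_i$ of $s_{i-1}$ are all initial donors or held slots.
There are at least $k_i\ge k_j$ of them.

The holder of a slot $s$ of level $i$ lies on $F(s)$ within $r_{i+1}+\dots+r_m$ of $s$, and distinct slots of that level have distinct holders.
Since $y\in F(x)$ implies $F(y)\subseteq F(x)$, the point $x$ has at least $k_j$ donors on $F(x)$ within $r_j+\dots+r_m\le2r_j$.
By Proposition~\ref{prop:cover}(i), the risk is at most $(16\beta_j^2+\nu_j^2)^{1/2}=5\ell_j$.

For $b\le\bar b$, choose $j\le m$ with $\ell_j/4<R_b^\star\le\ell_j$.
Then $|Z_j|\le b$, so $R(S_b)\le5\ell_j\le20R_b^\star$.
\end{proof}

The proof of Theorem~\ref{thm:roster} uses intermediate matches that may put weight on untreated units.
A match for unit $u$ means a probability vector on the roster that is a match for $X_u$.
The \emph{trivial} match puts all weight on $u$ and has zero bias.
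As in dual quantization \citep{pages}, a match can be viewed as a mean-preserving random step, and such steps can be composed.

\begin{lemma}[Substitution and restart]\label{lem:restart}
\leavevmode
\begin{itemize}
\item[(i)] Let $w$ be a match for $u$, let $V^s$ be a match for $s$, and let $0\le a_s\le w_s$. Replacing weight $a_s$ on each $s$ by $a_sV^s$ gives a match for $u$ with bias $B(w)+\sum_sa_sB(V^s)$.
\item[(ii)] Let $0<p\le1$. Suppose every unit $u$ has a match of bias at most $\ell$ of the form $pg^u+(1-p)q^u$, where $g^u$ and $q^u$ are probability vectors. Then every unit has a match of bias at most $\ell/p$ that is a convex combination of the vectors $g^v$.
\end{itemize}
\end{lemma}

\begin{proof}
Part (i) follows from the second expression in \eqref{eq:bias}.
For (ii), let $G$ and $Q$ be the stochastic matrices with rows $g^u$ and $q^u$.
Let $\mathbf X$ be the matrix of covariates and $\phi_u=\frac c2\|X_u\|^2$.
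The hypotheses say that
\[
pG\mathbf X=(\mathrm{Id}-(1-p)Q)\mathbf X,\qquad pG\phi\le(\mathrm{Id}-(1-p)Q)\phi+\ell\mathbf 1 .
\]
The matrix $\Gamma=(\mathrm{Id}-(1-p)Q)^{-1}=\sum_{t\ge0}(1-p)^tQ^t$ is nonnegative with row sums $1/p$.
So the rows of $W=p\Gamma G$ are convex combinations of the rows of $G$.
Multiplying the two relations by $\Gamma$ gives $W\mathbf X=\mathbf X$ and $W\phi\le\phi+(\ell/p)\mathbf 1$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:roster}(i)]
Identify designs with sets of units.
Assume $R_0^\star>0$, since otherwise any list works.
Say that a set $H$ \emph{serves at bias $\lambda$} if every unit has a match supported on $H$ with bias at most $\lambda$.
Such a match can be chosen with at most $d+1$ positive weights, because minimizing bias is a linear program with $d+1$ equality constraints.

\emph{Step 1: benchmarks.}
Let $\ell_j=3^{-j}R_0^\star$.
If $R_{N-n}^\star>0$, let $m$ be the largest $j$ with $R_{N-n}^\star\le\ell_j$.
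Otherwise choose $m$ so that $49d\ell_m$ is below the smallest positive risk of any design.
For $0\le i\le m$, let $Z_i$ be a smallest set of additions with $R(S_0\cup Z_i)\le\ell_i$.
Its members are the slots of level $i$; a unit that appears at several levels gives a separate slot at each.
For every unit $u$, fix a match $w^{i,u}$ supported on $S_0\cup Z_i$ with
\[
B(w^{i,u})\le\ell_i,\qquad\sigma\|w^{i,u}\|\le\ell_i .
\]

\emph{Step 2: the invariant.}
At any time, each slot is either free or held by a listed unit.
Initially all are free.
Let $O_i\subseteq Z_i$ be the held slots of level $i$.
The construction maintains three properties.
\begin{itemize}
\item[(a)] The listed units are exactly the members of $O_m$, and each holds itself at level $m$.
\item[(b)] Distinct slots of the same level have distinct holders.
\item[(c)] Each $s\in O_i$ has a recorded match of bias at most $2\ell_i$ that gives weight at least $1/(3d)$ to its holder.
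\end{itemize}
Call $u$ \emph{settled at level $i$} if $w^{i,u}$ puts weight at least $1/2$ on $S_0\cup O_i$.
Let $C_i$ be the set of units settled at some level $i'\ge i$.
Then $C_{i+1}\subseteq C_i$.

\emph{Step 3: eligible units.}
Given the current state, I construct sets $E_0\subseteq\dots\subseteq E_m$ by backward induction so that
\begin{equation}\label{eq:serve}
E_i\cup C_i\ \text{ serves at bias }6\ell_i .
\end{equation}
Let $E_m=Z_m\setminus O_m$.
A unit in $C_m$ has its trivial match.
For any other unit $u$, the match $w^{m,u}$ puts weight at least $1/2$ on $E_m$.
Lemma~\ref{lem:restart}(ii) with $p=1/2$ gives \eqref{eq:serve} for $i=m$.

Now let $i<m$.
For each free slot $s$ of level $i$, use \eqref{eq:serve} at level $i+1$ to choose a match $V^{i,s}$ for $s$ on $E_{i+1}\cup C_{i+1}$.
Choose it with at most $d+1$ positive weights and bias at most $6\ell_{i+1}=2\ell_i$.
Define
\[
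E_i:=\big\{t\in E_{i+1}:V^{i,s}_t\ge1/(3d)\text{ for some free slot }s\text{ of level }i\big\}.
\]
The largest weight of $V^{i,s}$ is at least $1/(d+1)\ge1/(3d)$.
So at most $d$ positive weights are below $1/(3d)$, and they total at most $1/3$.
Hence $V^{i,s}$ puts weight at least $2/3$ on $E_i\cup C_i$.

If $u\notin C_i$, then $w^{i,u}$ puts more than half its weight on free slots.
Select exactly $1/2$ of weight from those slots and substitute the matches $V^{i,s}$.
By Lemma~\ref{lem:restart}(i), the result has bias at most $\ell_i+\frac12\cdot2\ell_i=2\ell_i$.
It puts weight at least $1/3$ on $E_i\cup C_i$.
If $u\in C_i$, the trivial match has both properties.
Lemma~\ref{lem:restart}(ii) with $p=1/3$ now gives \eqref{eq:serve}.

\emph{Step 4: the list.}
Run phases $j=0,\dots,m$.
In phase $j$, compute the sets of Step~3, and end the phase if $E_j$ is empty.
Otherwise append some $t\in E_j$ to the list.
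Since $t\in E_m$, it has not been treated.
Let it hold itself at level $m$, and record the trivial match.
For each $j\le i<m$, we have $t\in E_i$, so some free slot $s$ of level $i$ has $V_t^{i,s}\ge1/(3d)$.
Let $t$ hold one such slot, and record $V^{i,s}$.
Then recompute the sets of Step~3 and repeat.

Properties (a)--(c) are preserved.
Every unit listed in phases $0,\dots,j$ holds its own slot of level $j$.
Therefore phase $j$ ends, and at that time the list has at most $|Z_j|$ entries.
After phase $m$, append the remaining untreated units in any order.

\emph{Step 5: risk at the end of phase $j$.}
Let $S$ consist of $S_0$ and the units listed so far.
Let $\mathcal G$ be the convex set of probability vectors $g$ supported on $S$ with $\sigma\|g\|\le2\ell_j$.

Take $v\in C_j$, settled at some level $i\ge j$.
Let $h$ be the restriction of $w^{i,v}$ to $S_0\cup O_i$, rescaled to total weight one.
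Then $h/2\le w^{i,v}$ entrywise, so $\sigma\|h\|\le2\ell_j$.
Form $g$ by moving the weight of $h$ on each slot in $O_i$ to its holder, leaving the weights on $S_0$ in place.
By (a) and (b), this relabeling is injective.
Hence $\|g\|=\|h\|$ and $g\in\mathcal G$.

In $w^{i,v}$, replace weight $h_s/2$ on each $s\in O_i$ by the same multiple of its recorded match.
By (c) and Lemma~\ref{lem:restart}(i), this gives a match for $v$ that has bias at most $2\ell_j$ and is entrywise at least $g/(6d)$.

Since $E_j$ is empty, \eqref{eq:serve} says that $C_j$ serves at bias $6\ell_j$.
Substitute the matches just built for the members of $C_j$.
Every unit then has a match of bias at most $8\ell_j$ of the form $pg+(1-p)q$, with $p=1/(6d)$ and $g\in\mathcal G$.
By Lemma~\ref{lem:restart}(ii), every unit has a match in $\mathcal G$ with bias at most $48d\ell_j$. Therefore
\begin{equation}\label{eq:phase}
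R(S)\le\sqrt{(48d)^2+4}\;\ell_j\le48.1\,d\,\ell_j .
\end{equation}

\emph{Step 6: all budgets.}
If $R_b^\star>0$, choose $j\le m$ with $\ell_j/3<R_b^\star\le\ell_j$.
Then $|Z_j|\le b$, so $S_b$ contains the design at the end of phase $j$.
By \eqref{eq:phase}, $R(S_b)\le145d\,R_b^\star$.
If $R_b^\star=0$, then $|Z_m|\le b$, and \eqref{eq:phase} with the choice of $m$ gives $R(S_b)=0$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:roster}(ii)]
Ratios do not depend on $c$ when $\sigma=0$, so take $c=2$.
Let $v_0,\dots,v_d$ be unit vectors forming a regular simplex centered at the origin, so that $v_i^\top v_j=-1/d$ for $i\ne j$.
The roster consists of the initial donors $v_i$, the points $\eta v_i$, and the origin, with $0<\eta<1$.
Treating the origin shows that $R_1^\star\le\eta(1-\eta)$.
Treating all the points $\eta v_i$ shows that $R_{d+1}^\star\le\eta^2$.

Suppose a list starts with the origin.
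Then some $\eta v_i$ is untreated at $b=d+1$.
Every other point $s$ of the roster satisfies $\|s\|^2\ge v_i^\top s$.
By \eqref{eq:bias}, every match for $\eta v_i$ on the donors has bias at least $\eta-\eta^2$.
The ratio to $R_{d+1}^\star$ is at least $(1-\eta)/\eta$.

Otherwise, by symmetry, the list starts with $\eta v_0$.
At $b=1$, consider a match for $\eta v_1$ with weight $p$ on $\eta v_0$.
The affine function $s\mapsto1+d\,v_0^\top s$ is nonnegative on the roster.
It equals $1+d\eta$ at $\eta v_0$ and $1-\eta$ at $\eta v_1$, so $p\le(1-\eta)/(1+d\eta)$.
All other donors have norm one, so the bias is
\[
(1-p)(1-\eta^2)\ge\frac{(d+1)\,\eta\,(1-\eta^2)}{1+d\eta}.
\]
The ratio to $R_1^\star$ is at least $(d+1)(1+\eta)/(1+d\eta)$.

For small $\eta$, both ratios exceed $\gamma$.
\end{proof}

\end{document}
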